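\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\s}{^\star}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Exact asymptotics for a multi-timescale model:\\ lattice effects, and the cases of negative and zero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

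\begin{document}
\maketitle

\begin{abstract}
Let $A(\cdot)$ be a light-tailed L\'evy process with mean $a$, let $B(\cdot)$ be an independent light-tailed subordinator, and let $\vp_n\psi_n=n$ with $\vp_n\to\infty$. Heemskerk and Mandjes found the exact asymptotics of $\xi_n(u)=\PP(A(\psi_nB(\vp_n))\ge un)$ for $a>0$ and polynomially separated timescales, and left open the slow regime $\psi_n\to\infty$ with $a\le0$.
We first prove one formula for all timescales and all lattice types, assuming that the limiting twisting equations are solvable. It corrects the lattice constant of the slow regime, which has a transition at $\vp_n\asymp\sqrt n$.
We then treat the slow regime with $a<0<u$, given a Cram\'er root and a solvable twisting equation. The decay is exponential in $n$, and we give an asymptotically exact representation. If $\log\psi_n=o(\vp_n)$, we also give a necessary and sufficient condition for the Bahadur--Rao formula to hold locally uniformly in $u$, for all constant multiples of $\vp_n$. For non-lattice $A(\cdot)$, $\vp_n\sim n^f$, and $B(\cdot)$ with $r$ generic jump sizes, the threshold is $f=1/(r+1)$.
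In the slow regime with $a=0$ the decay is never exponential in $n$. We find the exact asymptotics when the jumps of $B(\cdot)$ satisfy a superexponential moment condition, or have an exponential tail with a power correction (some powers require a growth condition on $\psi_n$). In the latter case $-\log\xi_n(u)$ has order $\sqrt{n\vp_n}$, and the prefactor can be a stable density.
\end{abstract}

\section{Introduction, preliminaries, notation, literature}

Let $A(\cdot)$ be a real-valued L\'evy process and $B(\cdot)$ an independent subordinator, neither of them deterministic. We assume that their exponents
\[
\alpha(\vt):=\log\EE\e^{\vt A(1)},\qquad
\beta(s):=\log\EE\e^{sB(1)}=c_Bs+\int_0^\infty(\e^{sx}-1)\,\Pi(\dd x)
\]
are finite near the origin. The interiors of their domains are denoted by $D_A$ and $D_B=(-\infty,\bar s)$, and $a:=\alpha'(0)$, $b:=\beta'(0)$. Take positive sequences with $\vp_n\psi_n=n$ and $\vp_n\to\infty$, and a level $u>ab$. The subject of this paper is the behavior, up to a factor $1+o(1)$, of
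\[
\xi_n(u):=\PP(C_n\ge un),\qquad C_n:=A(\psi_nB(\vp_n)).
\]
The logarithmic moment generating function of $C_n$ is $\gamma_n(\vt)=\vp_n\beta(\psi_n\alpha(\vt))$. The \emph{twisting factor} $\vt_n$ is the solution of $\gamma_n'(\vt)=un$, that is, of
\begin{equation}\label{twist}
\alpha'(\vt)\,\beta'(\psi_n\alpha(\vt))=u .
\end{equation}
By strict convexity it is unique and positive when it exists. The \emph{Bahadur--Rao approximation} of $\xi_n(u)$ is
\[
S_n(u):=\frac{\delta_n}{\vt_n\sigma_n\sqrt{2\pi}},\qquad
\delta_n:=\e^{\gamma_n(\vt_n)-\vt_nun},\qquad \sigma_n^2:=\gamma_n''(\vt_n).
\]
The two theorems of Heemskerk and Mandjes \cite{HM} amount to $\xi_n(u)\sim S_n(u)$, together with an expansion of $\delta_n$. Both assume $a>0$ and use a solution of the limiting form of \eqref{twist}. The first requires that $A(\cdot)$ be non-lattice and $\vp_n\ge n^{1+\ve}$. The second requires that $B(\cdot)$ be non-lattice and $n^\ve\le\vp_n\le n^{1-\ve}$. The slow regime with $a\le0$ is posed as a problem in \cite[Section~6]{HM}, where exponential decay in $n$ is anticipated.

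\subsubsection*{Effect of multiple timescales}
Put $s_n:=\psi_n\alpha(\vt_n)$, $a_n:=\alpha'(\vt_n)$ and $b_n:=\beta'(s_n)$, so that $a_nb_n=u$ and
\[
\sigma_n^2=n\sigma_{+,n}^2+n\psi_n\sigma_{-,n}^2,\qquad
\sigma_{+,n}^2:=b_n\alpha''(\vt_n),\quad \sigma_{-,n}^2:=a_n^2\beta''(s_n).
\]
We call the regime \emph{fast} if $\psi_n\to0$, \emph{balanced} if $\psi_n$ has a positive finite limit, and \emph{slow} if $\psi_n\to\infty$.

The following heuristic explains our results. The prefactor of $\xi_n(u)$ depends on the twisted law of $C_n$ at resolution $1/\vt_n$. In the slow regime with $a>0$ this resolution is of order $\psi_n$. A lattice $B(\cdot)$ places $C_n$ in clusters that are of order $\psi_n$ apart and of order $\sqrt n$ wide, so the lattice is visible only if $\vp_n=O(\sqrt n)$. If $a<0<u$, the resolution is of order $1$, and much finer arithmetic properties of $B(\cdot)$ become visible. If $a=0$, then $B(\vp_n)/\vp_n$ is driven to infinity, and the tail of $\Pi$ matters.

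\subsubsection*{Large deviations, contributions}
\begin{itemize}
\item[$\circ$] Theorems~\ref{T1} and~\ref{T2} remove the growth conditions and the non-lattice conditions of \cite{HM}. Together they give $\xi_n(u)\sim\Theta_n^A\Theta_n^BS_n(u)$, with explicit factors $\Theta_n^A$ and $\Theta_n^B$, for any $\vp_n\to\infty$ for which the limiting twisting equations are solvable (Corollary~\ref{C1}). In particular, the lattice constant in \cite[Remark~3]{HM} has to be corrected.
\item[$\circ$] Theorems~\ref{T3} and~\ref{T4} concern the slow regime with $a<0<u$. They assume that $\alpha$ has a positive zero $\vt_0\in D_A$ and that $u/\alpha'(\vt_0)\in\beta'(D_B)$. Theorem~\ref{T3}, for $\log\psi_n=o(\vp_n)$, characterizes when the Bahadur--Rao formula holds locally uniformly in $u$ for all constant multiples of $\vp_n$. This can fail even if both processes are non-lattice. Theorem~\ref{T4} gives a representation that holds without arithmetic or growth conditions, and shows that $n^{-1}\log\xi_n(u)\to-\vt_0u$.
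\item[$\circ$] In the slow regime with $a=0$ the anticipated exponential decay never occurs (Remark~\ref{R0}). Theorem~\ref{T5} gives the exact asymptotics for the two classes of subordinators in Assumption~\ref{A3}, lattice or not. They include all subordinators with bounded jumps, the inverse Gaussian process, and, for $\log\psi_n=o(\vp_n)$, the Gamma process.
\end{itemize}

\subsubsection*{Literature and motivation}
The model originates in the description of overdispersed arrival streams \cite{HLM}. The results of \cite{HM} were carried over to an infinite-server queue, with $A(\cdot)$ a Poisson process, in \cite{HM2}. A non-positive mean arises when $A(\cdot)$ is a net input process. We know of no earlier exact asymptotics for this model in the slow regime with $a\le0$.

For sums of i.i.d.\ variables, exact asymptotics are due to Bahadur and Rao \cite{BR} and, uniformly in the level, to Petrov \cite{PET}. For general sequences, \cite{CS,JOU} give sufficient conditions in terms of the twisted characteristic function. Like \cite{CS}, we pass through a local limit theorem, which we prove by the classical method of Stone \cite{STO} in the form found in Breiman \cite{BRE}. The change of measure and the expansion of $\delta_n$ are taken from \cite{HM}, and the non-lattice parts of Theorems~\ref{T1} and~\ref{T2} are a modest extension of that paper. The main work lies in determining when the local limit theorem holds, and what replaces it otherwise.

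The exponent $\nu(s)$ of Section~\ref{NEG} is the analog, for L\'evy measures, of the Diophantine condition of Breuillard \cite{BRU} and the weak Cram\'er condition of Angst and Poly \cite{AP}. Related to the case $a=0$ are the tails of normal variance mixtures \cite{BKS}, far-tail saddlepoint approximations \cite{JEN}, and the nearly exponential tails of continuous-time random walks \cite{BB,HBB}. Lemma~\ref{LJ} is a local one-big-jump estimate of a known type \cite{DON,DDS,WX}; we include a proof of the version we need.

\subsubsection*{Notation}
We write $Z$ for a standard Normal variable and $\phi$ for its density. The letters $c,C$ denote positive constants that do not depend on $n$, and $k_n\asymp l_n$ means $c\le k_n/l_n\le C$. Estimates are meant for large $n$. To prove that a ratio tends to $1$ we freely pass to subsequences.

If $A(1)$ is lattice with maximal span $d_A$, then $A(\cdot)$ is a compound Poisson process with a linear drift $c_A$, and $A(t)\in c_At+d_A\ZZ$. If $A(1)$ is non-lattice we put $d_A:=c_A:=0$. The span $d_B$ is defined in the same way. Let $g(x):=\e^{-x}1\{x\ge0\}$, $P_0:\equiv1$ and
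\[
P_\ell(x):=\ell\sum_{k\in\ZZ}g(k\ell-x)=\frac{\ell\,\e^{x-\ell\lceil x/\ell\rceil}}{1-\e^{-\ell}},\qquad \ell>0 .
\]
This function has period $\ell$ and mean $1$, and $\e^{-\ell}\le P_\ell\le\e^{\ell}$.

\subsubsection*{Organization}
Section~\ref{FAST} treats the fast and balanced regimes, and Section~\ref{SLOW} the slow regime with $au>0$. Sections~\ref{NEG} and~\ref{ZERO} treat the slow regime with $a<0<u$ and with $a=0$. Section~\ref{EX} contains examples and Section~\ref{DISC} lists what remains open. The auxiliary local estimates are proved in the appendices.

\section{Fast and balanced regimes}\label{FAST}
We locate $\vt_n$, change measure, and then evaluate the exponential factor and the remaining expectation separately. Except in the expansions of $\delta_n$, the arguments of Sections~\ref{FAST}, \ref{SLOW} and~\ref{NEGD} allow $u$ to be replaced by a sequence of levels converging to $u$. This gives local uniformity in $u$.

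\begin{assumption}\label{A1}
We have $\psi_n\to\psi\in[0,\infty)$, and there is $\vt\s\in D_A$ with $\psi\alpha(\vt\s)\in D_B$ and $\alpha'(\vt\s)\beta'(\psi\alpha(\vt\s))=u$.
\end{assumption}
The sign of $a$ is arbitrary in this section.

\subsection{Analysis of twisting factor}
The function $\alpha'(\vt)\beta'(\psi\alpha(\vt))$ has a positive derivative in $\vt$ and equals $ab$ at $\vt=0$. Hence $\vt\s>0$. By the implicit function theorem, $\vt_n$ exists for large $n$, is an analytic function of $(\psi_n,u)$, and tends to $\vt\s$.

\subsection{Change of measure}
Let $\vt\in D_A$ be positive and such that $s:=\psi_n\alpha(\vt)$ satisfies $\beta(s)<\infty$. Let $\QQ$ be a measure under which $A(\cdot)$ and $B(\cdot)$ are independent L\'evy processes with exponents $\alpha(\vt+\cdot)-\alpha(\vt)$ and $\beta(s+\cdot)-\beta(s)$. This twisting leaves $c_A,c_B,d_A,d_B$ unchanged. Under $\QQ$ the characteristic function of $C_n$ is $\exp(\gamma_n(\vt+\ii t)-\gamma_n(\vt))$, so in any regime
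\begin{equation}\label{com}
\xi_n(u)=\e^{\gamma_n(\vt)-\vt un}\,\EE_{\QQ}\,g\big(\vt(C_n-un)\big).
\end{equation}
We write $\QQ_n$ for the measure that belongs to $\vt=\vt_n$. Then
\[
\xi_n(u)=\delta_n\Delta_n,\qquad \Delta_n:=\EE_{\QQ_n}g\big(\vt_n(C_n-un)\big),\qquad
\frac{\xi_n(u)}{S_n(u)}=\vt_n\sigma_n\sqrt{2\pi}\,\Delta_n .
\]

\subsection{Analysis of $\delta_n$ as $n\to\infty$}
Let $\psi=0$. The function $\beta(x\alpha(\vt))/x-\vt u$ is analytic near $(\vt,x)=(\vt\s,0)$. Substituting the analytic solution of \eqref{twist} gives a convergent series
\begin{equation}\label{serfast}
\log\delta_n=n\sum_{k\ge0}v_k\psi_n^{\,k},\qquad v_0=b\alpha(\vt\s)-\vt\s u,\quad v_1=\tfrac12\beta''(0)\alpha(\vt\s)^2 .
\end{equation}
If $\psi_n\le n^{-\ve}$, it can be truncated with an error $o(1)$, as in \cite{HM}.

\subsection{Analysis of $\Delta_n$ as $n\to\infty$}\label{FASTD}
We use two local limit lemmas, proved in Appendix~\ref{APA}.

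\begin{lemma}\label{L1}
Let $X_n$ have characteristic function $\chi_n$. Suppose that $\Sigma_n\to\infty$ and that $X_n/\Sigma_n$ converges in distribution to $Y$. Consider the condition
\begin{equation}\label{TM}
\lim_{K\to\infty}\limsup_{n\to\infty}\ \Sigma_n\int_{K/\Sigma_n\le|t|\le M}|\chi_n(t)|\,\dd t=0 .
\end{equation}
If it holds for some $M>0$, then $Y$ has a bounded continuous density $q$. Moreover:
\begin{itemize}
\item[\rm(i)] If \eqref{TM} holds for every $M$, and $F$ is a Borel function that is continuous almost everywhere with $|F(x)|\le C/(1+x^2)$, then $\sup_x|\Sigma_n\EE F(X_n-x)-q(x/\Sigma_n)\int F|\to0$.
\item[\rm(ii)] If $X_n$ takes values in a coset of $d\ZZ$ and \eqref{TM} holds for $M=\pi/d$, then $\Sigma_n\PP(X_n=x)-d\,q(x/\Sigma_n)\to0$ uniformly over $x$ in that coset.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L2}
Let $A(\cdot)$ be twisted by $\theta_n\to\theta\in D_A$, and let $t_n\to\infty$. Then $X_n=A(t_n)-t_n\alpha'(\theta_n)$ satisfies the hypotheses of Lemma~\ref{L1}, with $\Sigma_n^2=t_n\alpha''(\theta_n)$ and $Y=Z$. Part {\rm(i)} applies if $d_A=0$, and part {\rm(ii)} with $d=d_A$ otherwise. The same holds for $B(\cdot)$. If $\theta>0$, then uniformly in $x$,
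\begin{equation}\label{ubr}
\theta_n\Sigma_n\,\EE\, g\big(\theta_n(A(t_n)-x)\big)=\phi\Big(\frac{x-t_n\alpha'(\theta_n)}{\Sigma_n}\Big)P_{\theta_nd_A}\big(\theta_n(x-c_At_n)\big)+o(1).
\end{equation}
\end{lemma}

We condition on $T_n:=\psi_nB(\vp_n)$. Under $\QQ_n$ it has mean $nb_n$ and variance $n\psi_n\beta''(s_n)=O(n)$, so $\QQ_n(|T_n-nb_n|>n^{7/8})=o(n^{-1/2})$. On the complementary event we apply \eqref{ubr} at time $T_n$. The error is uniform, because the lemma holds for every sequence of times. Put
\[
\eta_n:=\frac{\psi_n\sigma_{-,n}^2}{\sigma_{+,n}^2},\qquad
W_n(y):=\frac{y-\vp_nb_n}{\sqrt{\vp_n\beta''(s_n)}},\qquad
F_n(y):=P_{\vt_nd_A}\big(\vt_n(un-c_A\psi_ny)\big).
\]
We have $un=na_nb_n$ and $\sigma_n^2=n\sigma_{+,n}^2(1+\eta_n)$, and $T_n\alpha''(\vt_n)\sim n\sigma_{+,n}^2$ on the event considered. Therefore
\begin{equation}\label{cond}
\vt_n\sigma_n\sqrt{2\pi}\,\Delta_n=\sqrt{1+\eta_n}\int\e^{-\eta_nW_n(y)^2/2}F_n(y)\,\QQ_n(B(\vp_n)\in\dd y)+o(1).
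\end{equation}

Let $\mathfrak m_n$ be Lebesgue measure if $d_B=0$, and $d_B$ times counting measure on $c_B\vp_n+d_B\ZZ$ otherwise. We claim that in \eqref{cond} the law of $B(\vp_n)$ may be replaced by $\phi(W_n(y))\,\mathfrak m_n(\dd y)/\sqrt{\vp_n\beta''(s_n)}$. The integrand is bounded, and both measures give mass $O(K^{-2})$ to $\{|W_n|>K\}$. It thus suffices to consider $\{|W_n|\le K\}$.
\begin{itemize}
\item[$\circ$] If $d_B>0$, Lemma~\ref{L2} shows that the ratio of the two point masses tends to $1$, uniformly on this set.
\item[$\circ$] If $d_B=0$, cut the set into intervals of length $\ve$. By Lemma~\ref{L2} the two masses of each interval are uniformly equivalent, and at most $C\ve/\sqrt{\vp_n}$. Since $\psi_n$ is bounded, the integrand has total variation at most $CK\sqrt{\vp_n}$ on the set. The two integrals therefore differ by at most $CK\ve+o(1)$, and $\ve$ is arbitrary.
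\end{itemize}
After this replacement, $F_n$ is integrated against a measure of mass $1+o(1)$. Up to normalization it is the law of a variable $G_n$ whose $\mathfrak m_n$-density is proportional to $\exp(-(1+\eta_n)W_n(y)^2/2)$. Hence \eqref{cond} equals $\Theta_n^A+o(1)$, where
\begin{equation}\label{ThA}
\Theta_n^A:=\EE\,P_{\vt_nd_A}\big(\vt_n(un-c_A\psi_nG_n)\big).
\end{equation}

\subsection{Result}
Since $\Theta_n^A\asymp1$, we have proved the following.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, as $n\to\infty$ and locally uniformly in $u$,
\[
\xi_n(u)\sim\Theta_n^A\,S_n(u).
\]
\end{theorem}

\begin{remark}
For non-lattice $A(\cdot)$ we have $\Theta_n^A=1$. With \eqref{serfast}, this contains \cite[Thm.~1]{HM}. If $d_A>0$ and $c_A=0$, then $\Theta_n^A=P_{\vt_nd_A}(\vt_nun)$, which is the familiar lattice factor. Now let $c_A\ne0$, $\psi_n\to0$ and $n\psi_n\to\infty$. Then $c_A\psi_nG_n$ is Normal with diverging variance, possibly restricted to a grid of vanishing mesh. It is thus asymptotically uniform modulo $d_A$, and $\Theta_n^A\to1$ although $A(\cdot)$ is lattice.\hfill$\Diamond$
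\end{remark}

\section{Slow regime}\label{SLOW}
The next assumption covers both this section and Section~\ref{NEG}.

\begin{assumption}\label{A2}
We have $\psi_n\to\infty$. There are $\vt_0\in D_A\cap[0,\infty)$ and $s\s\in D_B$ such that
\[
\alpha(\vt_0)=0,\qquad a_0:=\alpha'(\vt_0)\ne0,\qquad a_0\beta'(s\s)=u .
\]
\end{assumption}
If $\vt_0=0$, then $a_0=a$ and $au>0$; this includes the setting of \cite{HM}. If $\vt_0>0$, then $a<0<u$ and $\vt_0$ is the Cram\'er root of $A(\cdot)$. Sections~\ref{SLOWT} and~\ref{SLOWC} apply to both cases.

\subsection{Analysis of twisting factor and of $\delta_n$}\label{SLOWT}
Put $x=1/\psi_n$ and $\vt=\vt_0+\tau x$. The function $\alpha(\vt_0+\tau x)/x$ is analytic at $x=0$, where it equals $a_0\tau$. At $x=0$, equation \eqref{twist} thus becomes $a_0\beta'(a_0\tau)=u$, which has the simple root $\tau\s:=s\s/a_0$. The implicit function theorem gives $\vt_n=\vt_0+\tau_n/\psi_n$, where $\tau_n\to\tau\s$ is analytic in $(1/\psi_n,u)$. Consequently
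\begin{equation}\label{sig}
s_n\to s\s,\qquad \sigma_n^2\sim n\psi_n\,a_0^2\beta''(s\s),
\end{equation}
and we have the convergent expansion
\begin{equation}\label{serslow}
\log\delta_n=-\vt_0un+\vp_n\sum_{k\ge0}w_k\psi_n^{-k},\qquad
w_0=\beta(s\s)-\tau\s u,\quad w_1=\tfrac12\beta'(s\s)\alpha''(\vt_0)(\tau\s)^2 .
\end{equation}
If $\vt_0=0$, then $u>ab$ implies $\tau\s>0$.

\subsection{The twisted characteristic function}\label{SLOWC}
The logarithmic moment generating function of $(C_n-un)/\psi_n$ under $\QQ_n$ is $\vp_nH_n(\zeta)$, with
\[
H_n(\zeta):=\beta\big(\psi_n\alpha(\vt_n+\zeta/\psi_n)\big)-\beta(s_n)-u\zeta .
\]
The $H_n$ are analytic and uniformly bounded on a fixed disc around $0$. Also $H_n(0)=H_n'(0)=0$ and $H_n''(0)\to a_0^2\beta''(s\s)$. Taylor's formula and the Chernoff bound give, under $\QQ_n$ and for each $\ve>0$,
\begin{equation}\label{clt}
(C_n-un)/\sigma_n\Rightarrow Z,\qquad \QQ_n(|C_n-un|>\ve n)\le2\e^{-c(\ve)\vp_n}.
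\end{equation}

From now on $\chi_n(t):=\EE_{\QQ_n}\e^{\ii t(C_n-un)}$. Define real $p=p(t)\ge0$ and $z=z(t)$, and the function $R_s$, by
\[
\psi_n\big(\alpha(\vt_n+\ii t)-\alpha(\vt_n)\big)=-p+\ii z,\qquad
R_s(z):=\int_0^\infty(1-\cos zx)\,\e^{sx}\,\Pi(\dd x).
\]

\begin{lemma}\label{L3}
Whenever $\vt_n$ exists,
\[
\max\big\{\beta(s_n)-\beta(s_n-p),\ \tfrac12R_{s_n}(z)\big\}\le-\frac{\log|\chi_n(t)|}{\vp_n}\le b_np+R_{s_n}(z).
\]
If $s_n$ is bounded below, the left-hand side is at least $c\,(\min\{p,1\}+R_{s_n}(z))$. The lower bounds also hold for any other twist admitted in \eqref{com}.
\end{lemma}
\begin{proof}
The middle term equals $c_Bp+\int(1-\e^{-px}\cos zx)\e^{s_nx}\Pi(\dd x)$. For $0\le\rho\le1$ we have
\[
\max\{1-\rho,\tfrac12(1-\cos y)\}\le1-\rho\cos y\le(1-\rho)+(1-\cos y).
\]
Apply this with $\rho=\e^{-px}\ge1-px$. For the second claim, use that $\beta'$ is positive and increasing.
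\end{proof}

Note that $R_s(z)$ increases with $s$. With $z_0:=1/(1+d_B)$, it is positive for $0<|z|\le z_0$, and $R_s(z)/z^2\to\beta''(s)/2$ as $z\to0$. Hence $R_{s_n}(z)\ge cz^2$ for $|z|\le z_0$, and for any $c>0$
\begin{equation}\label{centre}
\lim_{K\to\infty}\limsup_{n\to\infty}\sqrt{\vp_n}\int_{K/\sqrt{\vp_n}\le|z|\le z_0}\e^{-c\vp_nR_{s_n}(z)}\,\dd z=0 .
\end{equation}

Let $t_k:=2\pi k/d_A$ for $k\in\ZZ$; if $d_A=0$, there is only $t_0:=0$. Put $\omega_k:=c_At_k$. The $t_k$ are the zeros of $p$, and $\alpha(\zeta+\ii t_k)=\alpha(\zeta)+\ii\omega_k$. Since $\vt_n\to\vt_0$, $a_0\ne0$ and $\alpha''(\vt_0)>0$, Taylor's formula gives a small $\ve_0>0$ such that
\begin{equation}\label{param}
z(t_k)=\omega_k\psi_n,\qquad \Big|\frac{\dd z}{\dd t}\Big|\asymp\psi_n,\qquad p\asymp\frac{(z-\omega_k\psi_n)^2}{\psi_n}\qquad\text{for }|t-t_k|\le\ve_0 .
\end{equation}
The constants do not depend on $k$. By \eqref{sig}, $\sigma_n\,\dd t\asymp\sqrt{\vp_n}\,|\dd z|$ on these intervals. Outside them, $p\ge c\psi_n$ on every bounded set of $t$, by compactness.

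\subsection{Analysis of $\Delta_n$ as $n\to\infty$}
Let $\vt_0=0$, so that $\vt_n\asymp1/\psi_n$. Define
\begin{equation}\label{ThB}
\Theta_n^B:=\EE\,P_{\ell_n}(x_n+\rho_nZ),\qquad
\ell_n:=\vt_n\psi_n|a_n|d_B,\quad x_n:=\vt_nn(u-a_nc_B),\quad \rho_n:=\vt_n\sqrt n\,\sigma_{+,n}.
\end{equation}
Here $\ell_n\to\ell:=|s\s|d_B$ and $\rho_n^2\asymp\vp_n/\psi_n$. For $\ell_n>0$, the Fourier coefficients of $P_{\ell_n}$ give
\begin{equation}\label{theta}
\Theta_n^B=\sum_{j\in\ZZ}\frac{\exp\big(2\pi\ii jx_n/\ell_n-2\pi^2j^2\rho_n^2/\ell_n^2\big)}{1-2\pi\ii j/\ell_n}.
\end{equation}
We show that $\vt_n\sigma_n\sqrt{2\pi}\,\Delta_n=\Theta_n^B+o(1)$. It suffices to consider two cases.

\medskip
$\circ$\ \ \emph{Either $d_B=0$, or $\vp_n/\psi_n\to\infty$.} Then $\Theta_n^B\to1$. We check \eqref{TM} for $\vt_n(C_n-un)$, with $\Sigma_n=\vt_n\sigma_n$. By Lemma~\ref{L3} and \eqref{param},
\[
\sigma_n\int_{K/\sigma_n\le|t|\le M\vt_n}|\chi_n(t)|\,\dd t\le C\sqrt{\vp_n}\int_{cK/\sqrt{\vp_n}\le|z|\le CM}\e^{-c\vp_n(R_{s_n}(z)+z^2/\psi_n)}\,\dd z .
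\]
The range $|z|\le z_0$ is covered by \eqref{centre}. If $d_B=0$, then $R_{s_n}\ge c$ on the remaining range, whose contribution therefore vanishes. If $d_B>0$, then $R_{s_n}(z)\ge c\,\mathrm{dist}(z,(2\pi/d_B)\ZZ)^2$, and the contribution is $O(\e^{-c\vp_n/\psi_n})$. The claim now follows from \eqref{clt} and Lemma~\ref{L1}(i).

\medskip
$\circ$\ \ \emph{$d_B>0$ and $\vp_n/\psi_n$ is bounded.} On the event $B(\vp_n)=y$ we have $\vt_n(C_n-un)=V_y+U_y$, where
\[
V_y:=\vt_n\psi_na_n(y-\vp_nb_n)\in-x_n+\ell_n\ZZ,\qquad U_y:=\vt_n\big(A(\psi_ny)-a_n\psi_ny\big).
\]
Since $y\le C(\vp_n+|V_y|)$, we get $\EE_{\QQ_n}\e^{\pm U_y}\le\e^{Cy/\psi_n}\le C\e^{|V_y|/4}$. Hence
\begin{equation}\label{dom}
\EE_{\QQ_n}g(V_y+U_y)\le\e^{-|V_y|/2}+\QQ_n\big(|U_y|\ge|V_y|/2\big)\le C\e^{-|V_y|/4}.
\end{equation}
By Lemma~\ref{L2}, $\vt_n\sigma_n\sqrt{2\pi}\,\QQ_n(B(\vp_n)=y)$ is bounded, and equals $\ell_n+o(1)$ uniformly for $|V_y|\le K$. For these $y$ we have $\psi_ny\sim nb_n$, so $U_y/\rho_n\Rightarrow Z$. The Kolmogorov distance between $U_y$ and $\rho_nZ$ therefore tends to $0$, even if $\rho_n\to0$. As $g$ has bounded variation, $\EE_{\QQ_n}g(V_y+U_y)=\EE g(V_y+\rho_nZ)+o(1)$. A bound of the form \eqref{dom} also holds for $\EE g(V_y+\rho_nZ)$, since $\rho_n$ is bounded. Summing over $y$ and letting $K\to\infty$ gives
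\[
\vt_n\sigma_n\sqrt{2\pi}\,\Delta_n=\ell_n\sum_{k\in\ZZ}\EE\,g(k\ell_n-x_n+\rho_nZ)+o(1)=\Theta_n^B+o(1).
\]

\subsection{Result}

\begin{theorem}\label{T2}
Under Assumption~\ref{A2} with $\vt_0=0$, as $n\to\infty$ and locally uniformly in $u$,
\[
\xi_n(u)\sim\Theta_n^B\,S_n(u).
\]
For fixed $u$ this reads
\[
\xi_n(u)\sim\frac{\Theta_n^B}{|s\s|\sqrt{2\pi\vp_n\beta''(s\s)}}\exp\Big(\vp_n\sum_{k\ge0}w_k\psi_n^{-k}\Big).
\]
\end{theorem}

For $d_B=0$ this contains \cite[Thm.~2]{HM}. The definitions \eqref{ThA} and \eqref{ThB} make sense in all regimes. In Theorem~\ref{T1} we have $\rho_n\to\infty$ and $\ell_n=O(1)$, so $\Theta_n^B\to1$. In Theorem~\ref{T2} we have $\vt_nd_A\to0$, so $\Theta_n^A\to1$. Passing to subsequences, we obtain one formula for all timescales.

\begin{corollary}\label{C1}
Let $\vp_n\to\infty$ be arbitrary. Suppose that the equation in Assumption~\ref{A1} is solvable for each finite limit point $\psi$ of $\psi_n$. If $\psi_n$ is unbounded, suppose also that $a\ne0$ and $u/a\in\beta'(D_B)$. Then
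\[
\xi_n(u)\sim\Theta_n^A\,\Theta_n^B\,S_n(u).
\]
\end{corollary}

\begin{remark}\label{RL}
For $a>0$ and lattice $B(\cdot)$, \cite[Remark~3]{HM} states Theorem~\ref{T2} with the constant $\ell/(1-\e^{-\ell})$ in place of $\Theta_n^B$. This is not correct in general. If $\vp_n/\sqrt n\to\infty$, then $\Theta_n^B\to1$ by \eqref{theta}. If $\vp_n\asymp\sqrt n$, the whole series \eqref{theta} is needed. Finally, let $\vp_n/\sqrt n\to0$, and let the level lie on the lattice, in the sense that $(u/a-c_B)\vp_n\in d_B\ZZ$. Since $a_n=a+O(1/\psi_n)$, the distance from $x_n$ to $\ell_n\ZZ$ is $O(\vp_n/\psi_n)=o(\rho_n)$. Then $\Theta_n^B$ tends to the mean of the two one-sided limits of $P_\ell$ at $0$, which is $(\ell/2)\coth(\ell/2)$.\hfill$\Diamond$
\end{remark}

\section{Slow regime with negative mean}\label{NEG}
Throughout this section, except in Remark~\ref{RD}, Assumption~\ref{A2} holds with $\vt_0>0$. The twisting factor and $\delta_n$ were found in Section~\ref{SLOWT}. Call $A(\cdot)$ \emph{arithmetic} if $d_A>0$ and $c_A=0$; in that case $C_n\in d_A\ZZ$. The Bahadur--Rao formula is the statement
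\begin{equation}\label{BR}
\xi_n(u)\sim\Theta_n^\circ\,S_n(u),\qquad
\Theta_n^\circ:=\begin{cases}P_{\vt_nd_A}(\vt_nun)&\text{if $A(\cdot)$ is arithmetic,}\\1&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{sig} and \eqref{serslow},
\[
S_n(u)\sim\frac1{\vt_0a_0\sqrt{2\pi n\psi_n\beta''(s\s)}}\exp\Big(-\vt_0un+\vp_n\sum_{k\ge0}w_k\psi_n^{-k}\Big).
\]

\subsection{Analysis of $\Delta_n$ as $n\to\infty$}\label{NEGD}
Let $\Omega$ be the set of all $\omega_k$. Thus $\Omega=\{0\}$, unless $A(\cdot)$ is lattice with $c_A\ne0$. For $s\in D_B$, $m>0$ and $\omega\in\Omega$, define
\[
J_n(s,m,\omega):=\sqrt{\vp_n}\int_{|z|\ge z_0}\exp\Big(-m\vp_n\Big(R_s(z)+\frac{(z-\omega\psi_n)^2}{\psi_n}\Big)\Big)\,\dd z .
\]

\begin{lemma}\label{L4}
Let $\log\psi_n=o(\vp_n)$.
\begin{itemize}
\item[\rm(i)] Suppose that, for some $s<s\s$, $J_n(s,m,\omega)\to0$ for all $m>0$ and $\omega\in\Omega$. Then \eqref{BR} holds uniformly on a neighborhood of $u$.
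\item[\rm(ii)] Suppose that \eqref{BR} holds uniformly on a neighborhood of $u$. Then $J_n(s,m_0,\omega)\to0$ for all $s\in(s\s,\bar s)$ and $\omega\in\Omega$, where $m_0$ depends only on $\alpha$, $\beta$ and $u$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The hypothesis persists for levels near $u$, so it suffices to treat a convergent sequence of levels. We verify \eqref{TM} for $C_n-un$ and $\Sigma_n=\sigma_n$. We take $M=\pi/d_A$ in the arithmetic case, and any $M$ otherwise.

By Lemma~\ref{L3}, the set where $p>1$ contributes $O(\sigma_n\e^{-c\vp_n})$. This tends to $0$ because $\log\psi_n=o(\vp_n)$. The set where $p\le1$ lies in finitely many of the intervals in \eqref{param}; in the arithmetic case only $k=0$ occurs. On the part in the $k$-th interval,
\[
|\chi_n(t)|\le\exp\Big(-c\vp_n\big(R_{s_n}(z)+(z-\omega_k\psi_n)^2/\psi_n\big)\Big),\qquad |z-\omega_k\psi_n|=O(\sqrt{\psi_n}).
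\]
We substitute $z$ for $t$. The range $|z|<z_0$ occurs only for $k=0$ and is covered by \eqref{centre}. Since $R_{s_n}\ge R_s$, the range $|z|\ge z_0$ contributes at most $CJ_n(s,c,\omega_k)\to0$. This proves \eqref{TM}. With \eqref{clt}, Lemma~\ref{L1} now gives $\vt_n\sigma_n\sqrt{2\pi}\Delta_n=\Theta_n^\circ+o(1)$, exactly as in the derivation of \eqref{ubr}.

(ii) We turn the assumed asymptotics into an $L^2$ statement. First let $A(\cdot)$ be non-arithmetic. Let $E_n$ be an independent exponential variable with rate $\vt_n$. By \eqref{com}, the $\QQ_n$-density of $C_n-un-E_n$ is
\[
h_n(x)=\vt_n\EE_{\QQ_n}g\big(\vt_n(C_n-un-x)\big)=\vt_n\e^{\vt_n(un+x)-\gamma_n(\vt_n)}\,\xi_n(u+x/n).
\]
Write $\vt_n(u')$ and $\sigma_n(u')$ for the quantities that belong to the level $u'$. At the point $nu'$, the Legendre transform of $\gamma_n$ has first derivative $\vt_n(u')$ and second derivative $\sigma_n(u')^{-2}$. Also, $\vt_n(u')\to\vt_0$ uniformly near $u$. So for some $\ve>0$, the hypothesis and Taylor's formula give
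\[
h_n(x)=\frac{1+o(1)}{\sigma_n(u+x/n)\sqrt{2\pi}}\exp\Big(-\frac{x^2}{2\sigma_n(u'')^2}\Big)\qquad\text{uniformly for }|x|\le\ve n,
\]
with $u''$ between $u$ and $u+x/n$. By Section~\ref{SLOWT}, $\sigma_n(u')^2/(n\psi_n)$ is a positive continuous function of $(u',1/\psi_n)$ near $(u,0)$. Moreover $\sigma_n=o(n)$. Hence $\sigma_nh_n(\sigma_ny)\to\phi(y)$, with the bound $C\e^{-cy^2}$ for $|\sigma_ny|\le\ve n$. On $|x|>\ve n$ we have $h_n\le\vt_n$, and the integral of $h_n$ over this set is $O(\e^{-c\vp_n})$ by \eqref{clt}. Since $\sigma_n\e^{-c\vp_n}\to0$, it follows that $\sigma_n\int h_n^2\to\int\phi^2$. By Plancherel's identity,
\[
\sigma_n\int_{\mathbb R}\frac{|\chi_n(t)|^2}{1+t^2/\vt_n^2}\,\dd t\to\int_{\mathbb R}\e^{-t^2}\dd t .
\]
By \eqref{clt}, the range $|t|\le K/\sigma_n$ alone contributes $\int_{-K}^K\e^{-t^2}\dd t$ in the limit. As $\sigma_n/\psi_n\to\infty$, we conclude that for all $c,M>0$
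\begin{equation}\label{L2zero}
\sigma_n\int_{c/\psi_n\le|t|\le M}|\chi_n(t)|^2\,\dd t\to0 .
\end{equation}

In the arithmetic case, let $E_n$ be geometric, with $\QQ_n(E_n=jd_A)$ proportional to $\e^{-\vt_njd_A}$ for $j\ge0$. Take densities with respect to $d_A$ times counting measure on $d_A\ZZ-un$. This divides the formula for $h_n$ by $P_{\vt_nd_A}(0)$, which cancels $\Theta_n^\circ$ up to a factor $1+o(1)$. The characteristic function of $E_n$ is bounded away from $0$. Parseval's identity then gives \eqref{L2zero} with $M=\pi/d_A$.

Restrict \eqref{L2zero} to the $t$ with $|t-t_k|\le\ve_0$ and $|z(t)|\ge z_0$, taking $k=0$ in the arithmetic case. We have $R_{s_n}\le R_s$. The upper bound in Lemma~\ref{L3} and \eqref{param} therefore give a constant $m_0$, depending only on $\alpha,\beta,u$, with
\[
|\chi_n(t)|^2\ge\exp\Big(-m_0\vp_n\big(R_s(z)+(z-\omega_k\psi_n)^2/\psi_n\big)\Big).
\]
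So the part of $J_n(s,m_0,\omega_k)$ with $|z-\omega_k\psi_n|\le c\psi_n$ tends to $0$. The remaining part is $O(\e^{-cn})$ by a Gaussian tail bound.
\end{proof}

\subsection{Result}
For $m>0$, the \emph{$m$-dilated model} is obtained by replacing $(\vp_n,\psi_n,n)$ with $(m\vp_n,\psi_n,mn)$. It has the same twisting factor. Lemma~\ref{L4} applies to it, since we never used that $n$ is an integer, and the dilation turns $J_n(s,m',\omega)$ into $\sqrt m\,J_n(s,mm',\omega)$. As $m_0$ does not depend on $m$, the two parts of the lemma combine into an equivalence.

\begin{theorem}\label{T3}
Let $a<0$, and let $\vt_0\in D_A$ be a positive zero of $\alpha$. Assume that $\psi_n\to\infty$ and $\log\psi_n=o(\vp_n)$. For an open interval $\mathcal I\subset D_B$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] For every $m>0$, the $m$-dilated model satisfies \eqref{BR} locally uniformly in $u\in\alpha'(\vt_0)\beta'(\mathcal I)$.
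\item[\rm(b)] $J_n(s,m,\omega)\to0$ for all $s\in\mathcal I$, $m>0$ and $\omega\in\Omega$.
\end{itemize}
\end{theorem}

For power scalings the criterion yields a critical exponent. Put
\[
\nu(s):=\limsup_{z\to\infty}\frac{\log^+(1/R_s(z))}{\log z}\in[0,\infty],\qquad
f_c(s):=\frac{\nu(s)}{2\nu(s)+2}\in[0,\tfrac12].
\]
For lattice $B(\cdot)$ we have $\nu=\infty$ and $f_c=\frac12$. For bounded jumps $R_s\asymp R_0$, so $f_c$ does not depend on $s$.

\begin{corollary}\label{C2}
Let Assumption~\ref{A2} hold with $\vt_0>0$.
\begin{itemize}
\item[\rm(i)] If $\Pi$ has a non-zero absolutely continuous part and $\log\psi_n=o(\vp_n)$, then \eqref{BR} holds uniformly near $u$.
\item[\rm(ii)] Let $A(\cdot)$ be non-lattice or arithmetic, and let $\vp_n\sim n^f$ with $0<f<1$. If $f>f_c(s)$ for some $s<s\s$, then \eqref{BR} holds uniformly near $u$. If $f<f_c(s)$ for some $s\in(s\s,\bar s)$, then there is no neighborhood of $u$ on which \eqref{BR} holds uniformly.
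\item[\rm(iii)] If $\Pi$ consists of $r$ atoms, at $y_1,\dots,y_r$, then $f_c\ge1/(r+1)$. Equality holds for Lebesgue-almost all $(y_1,\dots,y_r)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By the Riemann--Lebesgue lemma and continuity, $R_s(z)\ge c$ for $|z|\ge z_0$. Hence $J_n\le C\sqrt{\psi_n}\,\e^{-cm\vp_n}\to0$.

(ii) Let $f>f_c(s)$. If $\nu(s)<\infty$, choose $\nu'>\nu(s)$ with $f>\nu'/(2\nu'+2)$. Then $R_s(z)\ge cz^{-\nu'}$ for $z\ge z_0$, and so for some $\ve>0$
\[
\vp_n\big(R_s(z)+z^2/(2\psi_n)\big)\ge c\vp_n\psi_n^{-\nu'/(\nu'+2)}\ge cn^{\ve}.
\]
If $\nu(s)=\infty$, then $f>\frac12$, and the second term on the left is already at least $cn^\ve$. In both cases $J_n(s,m,0)\le C\sqrt{\psi_n}\exp(-cmn^\ve)\to0$, and Lemma~\ref{L4}(i) applies.

Let $f<f_c(s)$. Choose $0<\nu'<\nu(s)$ with $f<\nu'/(2\nu'+2)$, and $z_j\to\infty$ with $R_s(z_j)\le z_j^{-\nu'}$. Take $n=\lfloor z_j^{\nu'/f}\rfloor$. Then $\vp_nR_s(z_j)=O(1)$ and $\vp_nz_j^2/\psi_n\asymp n^{2f-1+2f/\nu'}\to0$. Moreover,
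\[
R_s(z_j+y)\le2R_s(z_j)+2R_s(y)\le2R_s(z_j)+\beta''(s)y^2 .
\]
The integrand of $J_n(s,m,0)$ is thus bounded below on $[z_j,z_j+\vp_n^{-1/2}]$. So $J_n(s,m,0)\not\to0$ for every $m$, and Lemma~\ref{L4}(ii) applies.

(iii) The case $r=1$ is the lattice case, so let $r\ge2$. With $\|\cdot\|$ the distance to $\ZZ$, we have $R_s(z)\asymp\max_i\|zy_i/2\pi\|^2$. Put $D(j):=\max_{i}\|jy_i/y_1\|$. Then $R_s(2\pi j/y_1)\le CD(j)^2$. Conversely, $R_s(z)\ge cD(j)^2$ if $j$ is the integer nearest to $zy_1/2\pi$. By Dirichlet's theorem, $D(j)\le j^{-1/(r-1)}$ for infinitely many $j$. By the Borel--Cantelli lemma, for almost all $(y_i)$ and every $\ve>0$, $D(j)\ge j^{-1/(r-1)-\ve}$ for large $j$. Hence $\nu\ge2/(r-1)$, with equality almost everywhere.
\end{proof}

\subsection{Asymptotics without arithmetic conditions}
Conditioning on $Y_n:=B(\vp_n)/\vp_n$ leads to a formula that remains valid when \eqref{BR} fails. Put
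\[
y\s:=\beta'(s\s)=u/a_0,\qquad I(y):=\sup_{\vt\in D_A,\ \vt\ge0}\big(\vt u-y\alpha(\vt)\big).
\]
The function $I$ is convex, and $I\ge\vt_0u$. For $y$ near $y\s$ the supremum is attained at the root $\vt(y)$ of $y\alpha'(\vt)=u$. This root is continuous in $y$ and equals $\vt_0$ only at $y=y\s$. So $I$ is continuous at $y\s$ and has its strict minimum $\vt_0u$ there.

By Cram\'er's theorem \cite[Thm.~2.2.3]{DZ}, $\PP(|Y_n-y\s|<\ve)\ge\e^{-C\vp_n}=\e^{-o(n)}$ for each $\ve>0$. Hence $\EE\e^{-nI(Y_n)}=\e^{-\vt_0un+o(n)}$. It follows that, for $\ve_n\downarrow0$ slowly enough, the event $|Y_n-y\s|>\ve_n$ contributes at most a fraction $1/n$ of this expectation. By the Chernoff bound $\PP(A(ny)\ge un)\le\e^{-nI(y)}$, the event contributes at most $n^{-1}\EE\e^{-nI(Y_n)}$ to $\xi_n(u)$.

For $|y-y\s|\le\ve_n$ we twist $A(\cdot)$ by $\vt(y)$ and apply \eqref{ubr}. The ratio $P_{\vt d_A}(\vt x)/P_{\vt_0d_A}(\vt_0x)$ tends to $1$ uniformly in $x$ as $\vt\to\vt_0$. So, uniformly in these $y$,
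\[
\PP(A(ny)\ge un)\sim\frac{P_{\vt_0d_A}(\vt_0n(u-c_Ay))}{\vt_0\sqrt{2\pi ny\s\alpha''(\vt_0)}}\,\e^{-nI(y)}.
\]
Integrating over $y$ proves the following.

\begin{theorem}\label{T4}
Under Assumption~\ref{A2} with $\vt_0>0$, as $n\to\infty$,
\[
\xi_n(u)\sim\frac{\EE\big[P_{\vt_0d_A}(\vt_0n(u-c_AY_n))\,\e^{-nI(Y_n)}\big]}{\vt_0\sqrt{2\pi ny\s\alpha''(\vt_0)}},\qquad\text{and}\qquad\frac1n\log\xi_n(u)\to-\vt_0u .
\]
\end{theorem}

For lattice $B(\cdot)$ the expectation reduces to an explicit sum. Indeed, let $\beta^*$ be the Legendre transform of $\beta$. Lemma~\ref{L2} gives $\PP(Y_n=y)\sim d_B\e^{-\vp_n\beta^*(y)}/\sqrt{2\pi\vp_n\beta''(s\s)}$, uniformly over $y\in c_B+(d_B/\vp_n)\ZZ$ with $|y-y\s|\le\ve_n$.

\begin{remark}\label{RD}
If $c_B>0$, Assumption~\ref{A2} excludes the levels $0<u<a_0c_B$. For these levels \eqref{BR} holds whenever $\psi_n\to\infty$ and $A(\cdot)$ is non-lattice or arithmetic. To see this, let $\vt^\circ\in(0,\vt_0)$ solve $c_B\alpha'(\vt^\circ)=u$. Near $\vt^\circ$ we have $\alpha<0$, so the left-hand side of \eqref{twist} tends to $c_B\alpha'(\vt)$. Thus $\vt_n\to\vt^\circ$, $b_n\to c_B$ and $s_n\le-c\psi_n$. By dominated convergence,
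\[
\psi_n\beta''(s_n)\le\int_0^\infty\psi_nx\,\e^{-c\psi_nx}\,x\,\Pi(\dd x)\to0 .
\]
The derivation of \eqref{cond} therefore applies, with $\eta_n\to0$ and $F_n\equiv\Theta_n^\circ$.\hfill$\Diamond$
\end{remark}

\section{Slow regime with zero mean}\label{ZERO}
In this section $a=0$, $u>0$ and $\psi_n\to\infty$. Put $v:=\alpha''(0)$.

\begin{remark}\label{R0}
For every $B(\cdot)$ we have $\log\xi_n(u)=o(n)$. Indeed, $B(1)$ is unbounded, so its rate function is finite on $[b,\infty)$. For small $\ve>0$, Cram\'er's theorem shows that $T_n=\psi_nB(\vp_n)$ lies in $[un/\ve,2un/\ve]$ with probability at least $\e^{-C(\ve)\vp_n}=\e^{-o(n)}$. For $t$ in this interval, the same theorem gives
\[
\PP(A(t)\ge un)\ge\PP(A(t)\ge\ve t)\ge\e^{-C\ve^2t}\ge\e^{-2C\ve un},
\]
with $C$ independent of $\ve$. Now let $\ve\downarrow0$.\hfill$\Diamond$
\end{remark}

\begin{assumption}\label{A3}
One of the following holds.
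\begin{itemize}
\item[\rm(L)] $\int_1^\infty x^{\ve x}\,\Pi(\dd x)<\infty$ for some $\ve>0$.
\item[\rm(E)] $\bar s<\infty$, and for some $h,\lambda>0$ and $\kappa\in\mathbb R$ the measure $\bar\Pi(\dd x):=\e^{\bar sx}\Pi(\dd x)$ satisfies
\begin{equation}\label{tail}
\bar\Pi((x,x+h])\sim\lambda h\,x^{-1-\kappa},\qquad x\to\infty .
\end{equation}
If $\kappa\le0$, we also require $\log\psi_n=o(\vp_n)$. If $\kappa=1$, we also require $\psi_n/\log^2n\to\infty$.
\end{itemize}
\end{assumption}

We distinguish two cases. Every subsequence has a further subsequence that falls under one of them.
\begin{itemize}
\item[$\circ$] The \emph{interior case}: (L); or (E) with $\kappa\le0$; or (E) with $0<\kappa<1$ and $\vp_n/n^{\kappa/(2-\kappa)}\to\infty$.
\item[$\circ$] The \emph{boundary case}: (E) with $\kappa\ge1$; or (E) with $0<\kappa<1$ and $\vp_n=O(n^{\kappa/(2-\kappa)})$.
\end{itemize}

\subsection{Analysis of twisting factor}
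In the interior case $\beta'(s)\to\infty$ as $s\uparrow\bar s$. For each $\ve>0$ and large $n$, the left-hand side of \eqref{twist} therefore passes $u$ before $\vt$ reaches $\ve$. So $\vt_n$ exists, and
\begin{equation}\label{zerotw}
\vt_n\to0,\qquad b_n=u/a_n\to\infty,\qquad s_n\to\bar s,\qquad\vt_n\sim\sqrt{2s_n/(v\psi_n)}.
\end{equation}
Put $\Lambda_n(\zeta):=\psi_n\big(\alpha(\vt_n(1+\zeta))-\alpha(\vt_n)\big)$. Then $\Lambda_n(\zeta)/s_n\to2\zeta+\zeta^2$ locally uniformly on $\mathbb C$, together with all derivatives. Writing $\Lambda_n(\ii t)=-p+\ii z$, we obtain for every $M$
\begin{equation}\label{pz}
p\asymp s_nt^2,\qquad|z|\asymp s_n|t|\qquad(|t|\le M).
\end{equation}

In the boundary case $\beta(\bar s)<\infty$. Here we use in \eqref{com} the root $\bar\vt_n>0$ of $\psi_n\alpha(\bar\vt_n)=\bar s$, and call the resulting measure $\bar\QQ_n$. Under $\bar\QQ_n$ the L\'evy measure of $B(\cdot)$ is $\bar\Pi$. We have $\bar\vt_n\sim\sqrt{2\bar s/(v\psi_n)}$. The corresponding function $\bar\Lambda_n$ tends to $\bar s(2\zeta+\zeta^2)$, and \eqref{pz} holds with $\bar s$ in place of $s_n$. Put
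\[
\mu_n:=\bar\Lambda_n'(0)\to2\bar s,\qquad \bar x_n:=\frac{u\vp_n}{\alpha'(\bar\vt_n)}\asymp\sqrt{n\vp_n}.
\]
Then $\bar\vt_nun=\mu_n\bar x_n$, and
\begin{equation}\label{combar}
\xi_n(u)=\e^{\vp_n\beta(\bar s)-\bar\vt_nun}\bar\Delta_n,\qquad\bar\Delta_n:=\EE_{\bar\QQ_n}g(\bar\vt_nC_n-\mu_n\bar x_n).
\end{equation}

\subsection{Analysis of $\Delta_n$ in the interior case}
We apply Lemma~\ref{L1}(i) to $X_n=\vt_n(C_n-un)$, with $\Sigma_n=\vt_n\sigma_n$. Its characteristic function $\tilde\chi_n(t)=\chi_n(\vt_nt)$ satisfies
\[
\log\tilde\chi_n(t)=\vp_n\big(\beta(s_n+\Lambda_n(\ii t))-\beta(s_n)\big)-\ii t\vt_nun .
\]
By the Cauchy--Schwarz inequality, $(\beta'')^2\le\beta'\beta'''$, and the ratios $\beta''/(\beta'-c_B)$ and $\beta'''/\beta''$ are non-decreasing. With $L_n:=\beta'''(s_n)/\beta''(s_n)$, it follows that
\[
L_n\ge c,\qquad cb_n\le\beta''(s_n)\le L_nb_n,\qquad
\Sigma_n^2=\vp_n\big(\Lambda_n''(0)b_n+\Lambda_n'(0)^2\beta''(s_n)\big)\asymp\vp_ns_n^2\beta''(s_n).
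\]
Since $p\ge0$, we have $|\beta^{(j)}(s_n+\Lambda_n(\ii t))|\le\beta^{(j)}(s_n)$ for $j\ge1$. The third derivative of $\log\tilde\chi_n$ is therefore at most $C\vp_ns_n^3\beta'''(s_n)$ in modulus on $[-1,1]$. This gives
\[
\big|\log\tilde\chi_n(t)+\tfrac12\Sigma_n^2t^2\big|\le C\Sigma_n^2\,s_nL_n|t|^3,\qquad|t|\le1 .
\]
In particular $|\tilde\chi_n(t)|\le\e^{-\Sigma_n^2t^2/4}$ for $|t|\le\ve_1/(s_nL_n)$, with $\ve_1$ small and fixed. Both $X_n/\Sigma_n\Rightarrow Z$ and \eqref{TM} thus follow once we show that, for every $M$,
\begin{equation}\label{need}
N_n:=\frac{\vp_n\beta''(s_n)}{L_n^2}\to\infty\qquad\text{and}\qquad\Sigma_n\int_{\ve_1/(s_nL_n)\le|t|\le M}|\tilde\chi_n(t)|\,\dd t\to0 .
\end{equation}

$\circ$\ \ \emph{Under {\rm(L)}.} Here $\bar s=\infty$ and $\beta'(s)\ge c\e^{cs}$ for $s\ge0$, so $s_n=O(\log b_n)$. We claim that $L_n=O(b_n^{1/4})$. If the jumps are bounded, so is $L_n$. Otherwise $b_n\ge c\e^{4s_n/\ve}$, with $\ve$ as in (L). Jensen's inequality gives $\e^{L_n}\le\beta''(s_n+1)/\beta''(s_n)$. For $x\ge1$ we have $x^2\e^{(s+1)x}\le x^{\ve x}\exp(C\e^{s/\ve})$, so (L) yields $L_n\le C\e^{s_n/\ve}$. This proves the claim.

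Hence $N_n\ge c\vp_nb_n^{1/2}\to\infty$ and $\Sigma_n^2\le C\vp_nb_n^2$. On the range of integration in \eqref{need}, \eqref{pz} gives $p\ge p_n:=c/(s_nL_n^2)$, where we take $c$ so small that $p_nL_n\le1$. Then
\[
\beta(s_n)-\beta(s_n-p)\ge p_nb_n-\tfrac12p_n^2\beta''(s_n)\ge\tfrac12p_nb_n\ge cb_n^{1/3}.
\]
Lemma~\ref{L3} gives $|\tilde\chi_n(t)|\le\exp(-c\vp_nb_n^{1/3})$, and \eqref{need} follows.

\medskip
$\circ$\ \ \emph{Under {\rm(E)}.} Here $\kappa<1$. Put $e_n:=\bar s-s_n$. By \eqref{tail}, $\beta^{(j)}(s_n)\asymp e_n^{\kappa-j}$ for $j=1,2,3$. By \eqref{zerotw}, $e_n^{\kappa-1}\asymp\sqrt{\psi_n}$. Thus
\[
L_n\asymp1/e_n,\qquad N_n\asymp\vp_ne_n^\kappa\asymp\big(\vp_n^{2-\kappa}n^{-\kappa}\big)^{1/(2-2\kappa)}\to\infty,\qquad\Sigma_n\asymp\sqrt{N_n}/e_n .
\]
For small $|z|$ with $|z|\ge ce_n$,
\begin{equation}\label{Rlow}
R_{s_n}(z)\ge(1-\cos1)\,\e^{-2e_n/|z|}\,\bar\Pi\big([1/|z|,2/|z|]\big)\ge c|z|^\kappa .
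\end{equation}
For $|t|$ bounded away from $0$ we have $p\ge c$ instead. By Lemma~\ref{L3} and \eqref{pz},
\begin{equation}\label{stablebound}
|\tilde\chi_n(t)|\le\exp(-c\vp_n|t|^\kappa)
\end{equation}
on the whole range of integration in \eqref{need}. If $\kappa\le0$, the second expression in \eqref{need} is then at most $C\sqrt{\vp_n}\,\psi_n^C\e^{-c\vp_n}\to0$. If $0<\kappa<1$, it is at most $C\sqrt{N_n}\int_c^\infty\e^{-cN_nw^\kappa}\dd w\to0$.

\medskip
We conclude that $\vt_n\sigma_n\sqrt{2\pi}\,\Delta_n\to1$ in the interior case.

\subsection{Analysis of $\bar\Delta_n$ in the boundary case}
For $0<\kappa<1$, let $q_t$ be the density at time $t$ of the driftless stable subordinator with L\'evy density $\lambda x^{-1-\kappa}$. We use the following standard facts \cite{FEL}. We have $q_t(x)=t^{-1/\kappa}q_1(xt^{-1/\kappa})$. The function $q_1$ is positive and continuous on $(0,\infty)$, and $q_1(x)\sim\lambda x^{-1-\kappa}$ as $x\to\infty$. Finally, by \eqref{tail}, $B(t)/t^{1/\kappa}$ converges under $\bar\QQ_n$ to the law with density $q_1$. For $\kappa\ge1$ we define $q_t(x):=\lambda tx^{-1-\kappa}$.

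We show that
\begin{equation}\label{bardelta}
\bar\Delta_n\sim\frac{q_{\vp_n}(\bar x_n)}{2\bar s}.
\end{equation}
For $0<\kappa<1$, the quantity $\bar x_n^\kappa/\vp_n\asymp(n^\kappa/\vp_n^{2-\kappa})^{1/2}$ is bounded below. So it suffices to consider two situations.

\medskip
$\circ$\ \ \emph{$0<\kappa<1$, and $\bar x_n/\vp_n^{1/\kappa}$ has a positive finite limit.} Given $B(\vp_n)$, the variable $\bar\vt_nC_n$ has mean $\mu_nB(\vp_n)$ and variance $O(B(\vp_n))$. So $\bar\vt_nC_n/\vp_n^{1/\kappa}$ converges to the law with density $q_1(x/2\bar s)/2\bar s$. The proof of \eqref{stablebound}, with $e_n=0$, shows that the characteristic function of $\bar\vt_nC_n$ obeys that bound for all $|t|\le M$. This gives \eqref{TM} with $\Sigma_n=\vp_n^{1/\kappa}$, and Lemma~\ref{L1}(i) yields \eqref{bardelta}.

\medskip
$\circ$\ \ \emph{Either $\kappa\ge1$, or $0<\kappa<1$ and $\bar x_n/\vp_n^{1/\kappa}\to\infty$.} We use the following lemma, proved in Appendix~\ref{APB}.

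\begin{lemma}\label{LJ}
Let $\bar B(\cdot)$ be a subordinator whose L\'evy measure $\bar\Pi$ satisfies \eqref{tail} with $\kappa>0$. Let $t,x\to\infty$ in such a way that $(t/x)\big(1+\int_0^xy\,\bar\Pi(\dd y)\big)\to0$. Then
\[
\PP\big(\bar B(t)\in(x,x+h]\big)\sim\lambda h\,tx^{-1-\kappa}.
\]
\end{lemma}

Take $t=\vp_n$ and $x\sim\bar x_n$. The quantity in the hypothesis is $O(\vp_n/\bar x_n^\kappa)$ if $\kappa<1$, $O(\psi_n^{-1/2}\log n)$ if $\kappa=1$, and $O(\psi_n^{-1/2})$ if $\kappa>1$. It tends to $0$ in each case. Hence
\begin{equation}\label{window}
\bar\QQ_n\big(B(\vp_n)\in(y,y+h]\big)\sim h\,q_{\vp_n}(\bar x_n)\qquad\text{uniformly for }|y-\bar x_n|\le\bar x_n^{3/4}.
\end{equation}

Write $\bar\Delta_n=\EE_{\bar\QQ_n}\bar F_n(B(\vp_n))$, where $\bar F_n(y):=\EE_{\bar\QQ_n}g(\bar U_y)$ and $\bar U_y:=\bar\vt_nA(\psi_ny)-\mu_n\bar x_n$. The L\'evy process $y\mapsto\bar\vt_nA(\psi_ny)$ has exponent $\bar\Lambda_n$. For real $\zeta_n\to0$ we have $\mathrm{Re}(\bar\Lambda_n(\zeta_n)-\bar\Lambda_n(\zeta_n+\ii t))\ge ct^2$ on $|t|\le M$, and the third derivatives of $\bar\Lambda_n$ are locally bounded. So Lemma~\ref{L1}(i) applies to this process with a Normal limit, at any times tending to infinity, also after a further twist by $\zeta_n$. Without the further twist, it gives
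\begin{equation}\label{Flim}
\sqrt{2\bar s\bar x_n}\;\bar F_n\big(\bar x_n+w\sqrt{\bar x_n}\big)\to\phi\big(w\sqrt{2\bar s}\big)\qquad\text{locally uniformly in }w .
\end{equation}
Now twist by $\zeta=\pm\bar x_n^{-1/2}$, with the sign opposite to that of $y-\bar x_n$. Then
\[
\bar F_n(y)\le\e^{y\bar\Lambda_n(\zeta)-\zeta\mu_n\bar x_n}\,\EE_\zeta\,g(\bar U_y/2).
\]
The exponent is at most $\zeta\mu_n(y-\bar x_n)+Cy/\bar x_n\le C-c|y-\bar x_n|/\sqrt{\bar x_n}$. The expectation is at most $1$, and for $y\ge\bar x_n/2$ it is $O(\bar x_n^{-1/2})$ by Lemma~\ref{L1}(i). After decreasing $c$ we thus have, for all $y\ge0$,
\begin{equation}\label{Fdom}
\bar F_n(y)\le C\bar x_n^{-1/2}\exp\big(-c|y-\bar x_n|/\sqrt{\bar x_n}\big).
\end{equation}
The range $|y-\bar x_n|>\bar x_n^{3/4}$ therefore contributes $o(\bar x_n^{-1-\kappa})$ to $\bar\Delta_n$. Cut the remaining range into intervals of length $h$. By \eqref{window}--\eqref{Fdom} and dominated convergence,
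\[
\frac{\bar\Delta_n}{q_{\vp_n}(\bar x_n)}\to\frac1{\sqrt{2\bar s}}\int_{\mathbb R}\phi\big(w\sqrt{2\bar s}\big)\,\dd w=\frac1{2\bar s}.
\]

\subsection{Result}

\begin{theorem}\label{T5}
Let $a=0$, $u>0$ and $\psi_n\to\infty$, and let Assumption~\ref{A3} hold. The processes $A(\cdot)$ and $B(\cdot)$ may be lattice or not. As $n\to\infty$,
\[
\xi_n(u)\sim\begin{cases}S_n(u)&\text{in the interior case,}\\[1ex]
\dfrac{q_{\vp_n}(\bar x_n)}{2\bar s}\,\exp\big(\vp_n\beta(\bar s)-\bar\vt_nun\big)&\text{in the boundary case.}\end{cases}
\]
\end{theorem}

\begin{corollary}\label{C3}
In the setting of Theorem~\ref{T5}, under {\rm(E)},
\[
\frac{\log\xi_n(u)}{\sqrt{n\vp_n}}\to-u\sqrt{\frac{2\bar s}{\alpha''(0)}} .
\]
Under {\rm(L)}, $\log\xi_n(u)\sim-u\sqrt{2s_nn\vp_n/\alpha''(0)}$, where $s_n\to\infty$ and $s_n=O(\log\psi_n)$.
\end{corollary}
\begin{proof}
In the boundary case $\log\xi_n(u)=-\bar\vt_nun+O(\vp_n+\log n)$. In the interior case $\vt_nun\sim2s_n\vp_nb_n$ and $\log\Sigma_n=O(\log(\vp_nb_n))$. Moreover $\beta(s_n)=o(s_nb_n)$. Under (E) this holds because $\bar s<\infty$ and $\beta'$ increases to infinity. Under (L) it follows by integrating $\beta'\le C\beta''$. So $\log\xi_n(u)\sim-\vt_nun$, and \eqref{zerotw} applies. The bound on $s_n$ follows from $s_n=O(\log b_n)$ and $b_n=O(\sqrt{\psi_n})$.
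\end{proof}

\section{Examples}\label{EX}

\subsection{$A(\cdot)$ is a Gamma process and $B(\cdot)$ a Poisson process}
This is the second example of \cite{HM}. Take $\alpha(\vt)=-\log(1-\vt)$, $\beta(s)=\e^s-1$, $u=2$, and integers $\vp_n\sim n^f$ with $0<f<1$. Then $\ell=s\s=\log2$. By Remark~\ref{RL}, the ratio $\xi_n(u)/S_n(u)$ tends to $1$ if $f>\frac12$, and to $\frac32\log2\approx1.04$ if $f<\frac12$. The constant of \cite[Remark~3]{HM} would be $2\log2\approx1.39$ in both cases.

\subsection{$A(\cdot)$ is a Brownian motion with negative drift}
Let $\alpha(\vt)=\frac12\vt(\vt-1)$, so that $\vt_0=1$ and $a_0=\frac12$. First let $B(\cdot)$ be the Gamma process with $\beta(s)=-\log(1-s)$. For $u>0$, $\psi_n\to\infty$ and $\log\psi_n=o(\vp_n)$, Corollary~\ref{C2}(i) gives
\[
\xi_n(u)\sim\frac1{u\sqrt{2\pi n\psi_n}}\exp\Big(-un+\big(1-2u+\log 2u\big)\vp_n+\frac{(2u-1)^2}{u}\frac{\vp_n}{\psi_n}+\vp_n\sum_{k\ge2}w_k\psi_n^{-k}\Big).
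\]
Next let $B(\cdot)$ be compound Poisson with jump sizes $1$ and $\sqrt2$, and let $\vp_n\sim n^f$. Both processes are non-lattice. Since $\|j\sqrt2\|\ge c/j$, we have $\nu=2$. So \eqref{BR} holds locally uniformly in $u>0$ if $\frac13<f<1$, and holds uniformly on no interval of positive levels if $f<\frac13$.

\subsection{$A(\cdot)$ is a standard Brownian motion}
Let $u>0$ and $\psi_n\to\infty$. The Gamma process above satisfies \eqref{tail} with $\bar s=1$ and $\kappa=0$. With $r_n:=\sqrt{1+2u^2\psi_n}$ we find $\vt_n=(r_n-1)/(u\psi_n)$ and $1-s_n=2/(r_n+1)$. For $\log\psi_n=o(\vp_n)$, Theorem~\ref{T5} gives
\[
\xi_n(u)\sim\frac1{2u\sqrt{\pi n}}\Big(\frac{r_n+1}2\,\e^{1-r_n}\Big)^{\vp_n}.
\]
Now let $B(\cdot)$ be tempered stable, with $\Pi(\dd x)=\lambda\e^{-x}x^{-1-\kappa}\dd x$ and $0<\kappa<1$, and let $\vp_n\sim n^f$. For $f>\kappa/(2-\kappa)$ we have $\xi_n(u)\sim S_n(u)$. For $f\le\kappa/(2-\kappa)$,
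\[
\xi_n(u)\sim\tfrac12\,q_{\vp_n}\big(u\sqrt{n\vp_n/2}\big)\exp\big(\vp_n\beta(1)-u\sqrt{2n\vp_n}\big).
\]

\section{Discussion and concluding remarks}\label{DISC}
For $u>0$, the slow regime has three speeds of decay. Under Assumption~\ref{A2}, $-\log\xi_n(u)$ is of order $\vp_n$ if $a>0$ and of order $n$ if $a<0$. Under (E), it is of order $\sqrt{n\vp_n}$ if $a=0$. The expectation expressed in \cite{HM} is thus confirmed for $a<0$, under Assumption~\ref{A2}, and refuted for $a=0$.

\subsection*{Follow-up research}
Several cases of the slow regime are not covered here.
\begin{itemize}
\item[$\circ$] For $a<0$ we have not treated positive levels in the absence of a Cram\'er root, the levels $ac_B\le u\le0$, the level $u=a_0c_B$, or levels with $u/a_0\ge\beta'(\bar s-)$.
\item[$\circ$] When the criterion of Theorem~\ref{T3} fails and $B(\cdot)$ is non-lattice, Theorem~\ref{T4} leaves an expectation that we have not evaluated further.
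\item[$\circ$] For $a=0$, Assumption~\ref{A3} excludes irregular exponential tails, and tails that are lighter than every exponential but violate (L).
\end{itemize}
The multivariate problem raised in \cite{HM} is not addressed either.

\begin{thebibliography}{99}
\bibitem{AP} J. Angst and G. Poly. A weak Cram\'er condition and application to Edgeworth expansions. \emph{Electron. J. Probab.} 22, 2017.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31:1015--1027, 1960.
\bibitem{BB} E. Barkai and S. Burov. Packets of diffusing particles exhibit universal exponential tails. \emph{Phys. Rev. Lett.} 124:060603, 2020.
\bibitem{BKS} O. Barndorff-Nielsen, J. Kent, and M. S{\o}rensen. Normal variance-mean mixtures and $z$ distributions. \emph{Internat. Statist. Rev.} 50:145--159, 1982.
\bibitem{BRE} L. Breiman. \emph{Probability}. Addison-Wesley, 1968.
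\bibitem{BRU} E. Breuillard. Distributions diophantiennes et th\'eor\`eme limite local sur $\mathbb R^d$. \emph{Probab. Theory Related Fields} 132:39--73, 2005.
\bibitem{CS} N. R. Chaganty and J. Sethuraman. Strong large deviation and local limit theorems. \emph{Ann. Probab.} 21:1671--1690, 1993.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DDS} D. Denisov, A. B. Dieker, and V. Shneer. Large deviations for random walks under subexponentiality: the big-jump domain. \emph{Ann. Probab.} 36:1946--1991, 2008.
\bibitem{DON} R. A. Doney. One-sided local large deviation and renewal theorems in the case of infinite mean. \emph{Probab. Theory Related Fields} 107:451--465, 1997.
\bibitem{FEL} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{HBB} O. Hamdi, S. Burov, and E. Barkai. From continuous-time random walks to Laplace tails. arXiv:2606.24451, 2026.
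\bibitem{HLM} M. Heemskerk, J. van Leeuwaarden, and M. Mandjes. Scaling limits for infinite-server systems in a random environment. \emph{Stoch. Syst.} 7:1--31, 2017.
\bibitem{HM} M. Heemskerk and M. Mandjes. Exact asymptotics for a multi-timescale model, with applications in modeling overdispersed customer streams. \emph{Stoch. Syst.} 9:208--230, 2019. Numbering refers to arXiv:1801.02999.
\bibitem{HM2} M. Heemskerk and M. Mandjes. Exact asymptotics in an infinite-server system with overdispersed input. arXiv:1909.10263, 2019.
\bibitem{JEN} J. L. Jensen. Uniform saddlepoint approximations. \emph{Adv. in Appl. Probab.} 20:622--634, 1988.
\bibitem{JOU} C. Joutard. Strong large deviations for arbitrary sequences of random variables. \emph{Ann. Inst. Statist. Math.} 65:49--67, 2013.
\bibitem{PET} V. V. Petrov. On the probabilities of large deviations for sums of independent random variables. \emph{Theory Probab. Appl.} 10:287--298, 1965.
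\bibitem{PETB} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{STO} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36:546--551, 1965.
\bibitem{WX} H. Wu and W. Xu. Uniform local asymptotics for L\'evy processes with subexponential jumps. arXiv:2608.11637, 2026.
\end{thebibliography}

\appendix

\section{Local limit theorems}\label{APA}

\subsection{Proof of Lemma~\ref{L1}}
The functions $\chi_n(t/\Sigma_n)$ converge locally uniformly to the characteristic function $\chi$ of $Y$. By \eqref{TM} and Fatou's lemma $\chi$ is integrable, which gives the density $q$. Moreover $\chi_n(t/\Sigma_n)1\{|t|\le M\Sigma_n\}\to\chi(t)$ in $L^1$. Part (ii) follows from the inversion formula for lattice variables.

For part (i), first let $F$ be continuous and integrable, with a compactly supported Fourier transform $\hat F(t)=\int\e^{-\ii ty}F(y)\dd y$. Then
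\[
\Sigma_n\EE F(X_n-x)=\frac1{2\pi}\int\hat F(t/\Sigma_n)\,\chi_n(t/\Sigma_n)\,\e^{-\ii tx/\Sigma_n}\,\dd t ,
\]
and the claim follows from the $L^1$ convergence.

For general $F$, take any sequence $x_n$, and assume without loss of generality that $q(x_n/\Sigma_n)\to q^\circ$. The function
\[
k(y):=\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y+\pi/2)^2}\asymp\frac1{1+y^2}
\]
has a compactly supported Fourier transform, and so does $k(y)\e^{\ii\theta y}$ for each real $\theta$. By the case already treated and L\'evy's continuity theorem, the finite measures $\Sigma_nk(y)\PP(X_n-x_n\in\dd y)$ converge weakly to $q^\circ k(y)\dd y$. It remains to integrate $F/k$, which is bounded and continuous almost everywhere.\qed

\subsection{Proof of Lemma~\ref{L2}}
Since $\alpha$ is analytic near $\theta$ and $\alpha''(\theta)>0$, Taylor's formula gives $X_n/\Sigma_n\Rightarrow Z$. It also gives
\[
\mathrm{Re}\big(\alpha(\theta_n)-\alpha(\theta_n+\ii t)\big)\ge ct^2
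\]
for small $|t|$. The left-hand side is continuous in $(\theta_n,t)$. It is positive for $t\ne0$ if $d_A=0$, and for $0<|t|\le\pi/d_A$ otherwise. By compactness the inequality extends to $|t|\le M$ for the relevant $M$, and \eqref{TM} follows. The argument for $B(\cdot)$ is identical.

Let $\theta>0$. If $d_A=0$, then $\theta_nX_n$ also satisfies the hypotheses of Lemma~\ref{L1}(i), and $F=g$ gives \eqref{ubr}. If $d_A>0$, Lemma~\ref{L1}(ii) shows that the left-hand side of \eqref{ubr} equals
\[
\theta_nd_A\sum_{y\in c_At_n+d_A\ZZ}g\big(\theta_n(y-x)\big)\Big(\phi\Big(\frac{y-t_n\alpha'(\theta_n)}{\Sigma_n}\Big)+o(1)\Big).
\]
As $\phi$ is Lipschitz and $g$ decays exponentially, replacing $y$ by $x$ in the argument of $\phi$ changes this by $O(1/\Sigma_n)$.\qed

\section{Proof of Lemma~\ref{LJ}}\label{APB}
Fix a small $\ve\in(0,\frac12)$; constants may depend on it. Call a jump \emph{big} if it exceeds $\ve x$, and let $B'(\cdot)$ be $\bar B(\cdot)$ without its big jumps. By hypothesis $\EE B'(t)=o(x)$. The number of big jumps up to time $t$ is Poisson with mean $O(tx^{-\kappa})$, which tends to $0$. Every interval of length $h$ in $(\ve x,\infty)$ has $\bar\Pi$-measure at most $Cx^{-1-\kappa}$.

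The event that there is exactly one big jump contributes
\[
(1+o(1))\,t\,\EE\,\bar\Pi\big((x-B'(t),x-B'(t)+h]\cap(\ve x,\infty)\big)\sim\lambda h\,tx^{-1-\kappa},
\]
by bounded convergence. The event that there are two or more contributes $O(tx^{-\kappa}\cdot tx^{-1-\kappa})$, as we see by conditioning on everything except the size of one big jump.

It remains to bound the contribution of no big jump. Splitting $[0,t]$ into halves, we get
\begin{equation}\label{nojump}
\PP\big(B'(t)\in(x,x+h]\big)\le2\,\PP\big(B'(t/2)>x/2\big)\,\sup_y\PP\big(B'(t/2)\in(y,y+h]\big).
\end{equation}
Bennett's inequality states that an increment of a subordinator, with variance $V$ and jumps at most $y$, exceeds its mean by $w$ with probability at most $(\e V/(wy))^{w/y}$. Take $w=x/4$ and $y=\ve x$. The first probability on the right of \eqref{nojump} is then at most $C\varrho^{1/(4\ve)}$, where $\varrho:=tx^{-2}\int_0^xy^2\bar\Pi(\dd y)$.

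If $\kappa>1$, then $t\le x$ gives $\varrho\le x^{-c}$, with $c>0$ depending only on $\kappa$. For small $\ve$, \eqref{nojump} is therefore $o(x^{-1-\kappa})$.

If $\kappa\le1$, then $\varrho\le Ctx^{-\kappa}$. As in \eqref{Rlow}, the characteristic function of $\bar B(t/2)$ has modulus at most $\e^{-ct|z|^\kappa}$ for small $|z|$. Esseen's inequality \cite[Ch.~III]{PETB} bounds the probability of any interval of length $h$ by a constant times the integral of this modulus over a fixed neighborhood of $0$, that is, by $Ct^{-1/\kappa}$. The same bound holds for $B'(t/2)$, whose law is that of $\bar B(t/2)$ conditioned on an event of probability $1-o(1)$. So \eqref{nojump} is $O(t^{-1/\kappa}(tx^{-\kappa})^{1/(4\ve)})$. Since $tx^{-1-\kappa}=t^{-1/\kappa}(tx^{-\kappa})^{1+1/\kappa}$, this is $o(tx^{-1-\kappa})$ once $1/(4\ve)>1+1/\kappa$.\qed

\end{document}
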